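# The Price of Overlap in Difference of Max-Affine Regression: Minimax Rate and Hardness from a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a difference of max-affine (DoMA) functions of order $k$ can be estimated when its slopes are separated and all of its cells are large. Kanj and Lee measure the overlap between the two cell partitions by an exponent $r\in[0,1]$. For $r>1/2$ they state that a suitably initialized gradient method has prediction error $\mathcal O(\sigma^2dk\log(n/d)/n)$. We show that under Gaussian covariates the problem is governed by $k^{1-r}$. Once this quantity exceeds an absolute constant, the minimax risk for bounded parameters, unit noise and $n\ge d\,\mathrm{poly}(k)$ is of exact order
$$\frac dn\Big(k+k^{1-r}\log\frac nd\Big).$$
Efficient algorithms cannot attain this rate, even from a warm start. For fixed $k$, statistical query algorithms need the equivalent of $\epsilon^{-\Omega(k^{1-r})}$ samples to reach error $\epsilon$. Under a standard lattice assumption, for every fixed $r<1$, no algorithm runs in time $\mathrm{poly}(d,k,1/\epsilon)$.

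## 1 Introduction

Guarantees for non-convex regression usually come in two stages. An initialization step finds a point near the true parameters, and a local method then converges at the parametric rate. For max-affine regression, the second stage succeeds when the slopes are separated and each piece is active with non-negligible probability (Ghosh et al., 2022; Kim and Lee, 2024).

Kanj and Lee (2026) extend this program to differences of two max-affine functions. They add the condition that no cell of one function places more than a fraction $k^{-r}$ of its mass in a single cell of the other. They attribute their restriction to $r>1/2$ to the proof technique, and they leave a logarithmic gap between their upper and lower bounds. In this paper, we ask how far such guarantees can go on the same class. Table 1 summarizes the answer.

**Table 1.** Results on the class of Kanj and Lee, with unit noise.

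| Algorithms | Warm start | Result | Reference |
|---|---|---|---|
| Block gradient descent, $r>1/2$ | Yes | Stated risk $\mathcal O(\frac{dk}n\log\frac nd)$; see Corollary 4.2 | Kanj and Lee (2026) |
| Unrestricted | Either | Risk $\Theta(\frac dn(k+k^{1-r}\log\frac nd))$ | **Theorem 4.1** |
| Statistical query, fixed $k$ | Yes | Tolerance $\epsilon^{\Omega(k^{1-r})}$ is necessary | **Theorem 5.1** |
| Polynomial time, fixed $r<1$ | Yes | Impossible under a lattice assumption | **Theorem 5.2** |

### 1.1 Connection to Tropical Algebra

A DoMA function is a quotient of tropical polynomials, and a factor common to numerator and denominator cannot be seen in the data. If a rarely active monomial is deleted from the numerator, the factor becomes faintly visible. A two-variable example is
$$\max\{\eta,\,|t|+s,\,|t|+2s\}-\max\{\eta,\,|t|+s\}=s_+-\min\{s,\,\eta-s-|t|\}_+ .$$
All eight affine pieces on the left keep large cells and separated slopes as $\eta\to0$. Yet $t$ enters the right side only through a bump of height and width $\mathcal O(\eta)$. To locate the bump one must know the direction $t$ to accuracy $\eta$, which a coarser warm start does not supply. Our lower bounds build about $k^{1-r}$ such bumps into one function.

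### 1.2 Relevant Work

Ghosh et al. (2022) give a lower bound of order $\sigma^2kd/n$ for estimating max-affine parameters, and Kanj and Lee (2026, Lemma A.4) adapt it to DoMA parameters. Neither contains a logarithm or depends on $r$. Shen et al. (2022) show that a logarithm is necessary for univariate splines with enough free knots. That effect comes from very short pieces, whereas every max-affine cell here is large. Our upper bound uses the local entropy method of Le Cam (1973).

Existing hardness results for Gaussian piecewise linear regression concern learning from scratch. Diakonikolas et al. (2020) treat correlational queries. Chen et al. (2022) and Li et al. (2024) treat networks whose size grows with $d$. On the positive side, Damian et al. (2025) show that every fixed piecewise linear link is learnable from $\mathcal O(d)$ samples, with a constant that depends on the link. This is consistent with our results, since our links vary with $\epsilon$.

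We borrow the hidden-direction method of Diakonikolas et al. (2017), the average-correlation argument of Feldman et al. (2017), and the conditional Hermite expansion used by Damian et al. (2025). Our fixed-point argument is modeled on Bondarenko et al. (2013). The last step of the lattice reduction follows Song et al. (2021) and Li et al. (2024).

### 1.3 Contributions

We construct well-conditioned DoMA functions that hide directions inside an arbitrarily small neighborhood of one parameter vector. This gives the logarithmic term of the minimax rate and both computational lower bounds. For the matching upper bound, we show that only $\mathcal O(k^{1-r})$ parameter vectors can be hidden in this way. The construction also shows that the local guarantee of Kanj and Lee cannot hold as stated for $r<1$ and large $k$. None of our proofs uses that guarantee.

### 1.4 Notation

We write $[k]=\{1,\dots,k\}$, $a_+=\max\{a,0\}$ and $\xi=[x;1]$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and the $L^2$ norm under $x\sim\mathrm{Normal}(0,I_d)$ for functions. The standard normal density is $\phi$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while $c_k,C_k$ may depend on $k$.

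## 2 Problem Statement

We observe $n$ independent samples $y_i=f^\star(x_i)+z_i$, where $x_i\sim\mathrm{Normal}(0,I_d)$ and $z_i\sim\mathrm{Normal}(0,\sigma^2)$ are independent. The regression function has the form
$$f(x)=\max_{j\in[k_1]}\langle\beta_j,\xi\rangle-\max_{l\in[k_2]}\langle\alpha_l,\xi\rangle .\tag{1}$$
Let $\mathcal B_j$ and $\mathcal A_l$ be the cells on which $\beta_j$ and $\alpha_l$ are the unique maximizers. Let $\theta$ stack all the parameters.

**Definition 2.1.** Let $k\ge2$, $\kappa,\pi_{\min}\in(0,1]$ and $r\in[0,1]$. The class $\mathcal F=\mathcal F(k,\kappa,\pi_{\min},r)$ consists of the functions that have a representation (1) with $k_1,k_2\le k$ and $\|\beta_j\|,\|\alpha_l\|\le4$, such that:

1. Within each maximum, any two slope vectors are at distance at least $\kappa$.
2. Every cell has probability at least $\pi_{\min}$.
3. For all $j,l$, we have $\mathbb P(\mathcal B_j\cap\mathcal A_l)\le\min\{k_1^{-r}\mathbb P(\mathcal B_j),\ k_2^{-r}\mathbb P(\mathcal A_l)\}$.

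These are the three conditions of Kanj and Lee (2026, Definition 4.3), with a norm bound added to fix the scale. We write $\mathcal F_{k,r}=\mathcal F(k,1/k,c_0/k,r)$ for the well-balanced case, where $c_0\le 1$ is the absolute constant in Lemma 3.1.

The minimax risk is $\mathfrak R=\inf_{\hat f}\sup_{f^\star\in\mathcal F}\mathbb E\|\hat f-f^\star\|^2$. An estimator has a *warm start of radius $\rho$* if it also receives $k_1,k_2$ and a vector $\theta^0$ within distance $\rho$ of an admissible parameter vector of $f^\star$. It must work for every such $\theta^0$. Its output need not be a DoMA function.

## 3 Hidden Bump Construction

Let $q=\lceil k^r\rceil$, and let $m\ge2$ be an integer with $25mq\le k$. Split the covariates as
$$x=(s,u,t,v,v',w)\in\mathbb R\times\mathbb R^2\times\mathbb R^6\times\mathbb R^2\times\mathbb R^2\times\mathbb R^{d-13}.$$
Let $e_{i,m}=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$ and $P_q(v)=\max_{p\in[q]}\langle e_{p,q},v\rangle$. For $b\in\mathbb R$, set
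$$\Psi(b)=\max\{|t_1|+u_1,\ |t_2|-u_1,\ |t_3|+u_2,\ |t_4|-u_2,\ |t_5|+b,\ |t_6|-b\}.$$

The inputs of the construction are a height $\eta\ge0$ and affine functions $a_i(w),b_i(w)$ for $i\in[m]$. Define
$$W_i=\langle e_{i,m},u\rangle+a_i,\qquad U=\max_iW_i,\qquad V=\max_i\{W_i+\Psi(b_i)\},$$
and
$$g=\max\{U+\eta,\,V+s,\,V+2s\}+P_q(v),\qquad h=\max\{U+\eta,\,V+s\}+P_q(v').\tag{2}$$
Since $\Psi$ has 12 pieces, $g$ and $h$ are max-affine of orders $25mq$ and $13mq$. Let $\theta^0$ be their parameter vector when all inputs vanish. The first lemma says that small inputs keep $g-h$ in the class.

**Lemma 3.1.** *There is an absolute $c_0>0$ such that the following holds for $k\ge C$. Suppose that $\eta$ and the norms of the coefficient vectors of all $a_i,b_i$ are at most $\rho\le k^{-9}$. Then $g-h\in\mathcal F_{k,r}$, with an admissible parameter vector within $3\sqrt k\rho$ of $\theta^0$.*

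The second lemma describes $g-h$. Put
$$f_0=s_++P_q(v)-P_q(v'),\qquad B_0(b)=\min\{s,\ \eta-s-\Psi(b)\}_+ .$$
Call an index $i$ *dominant at $w$* if $a_i-a_j\ge|b_i-b_j|+3\eta$ for all $j\ne i$. Let $Q$ be the event $\{\eta/4\le s\le\eta/2,\ \|(u,t)\|_\infty\le\eta/8\}$. For $\eta\le1$ it has probability at least $c\eta^9$.

**Lemma 3.2.** *We have $g-h=f_0-B$, where $0\le B\le\eta$, and the following hold.*

1. *If $B(x)>0$ and $i$ maximizes $W_i$, then $\|(s,u,t)\|_\infty<2\eta$ and $|b_i|<\eta$.*
2. *If $i$ is dominant at $w$, then $B(x)=B_0(b_i)$.*
3. *$B_0$ is 1-Lipschitz in $b$ and vanishes for $|b|\ge\eta$. On $Q$, it is at least $\eta/4$ for $|b|\le\eta/8$.*

Both lemmas are proved in Appendix A.4.

## 4 Theoretical Analysis of the Minimax Risk

**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following holds. Let $d\ge4k$ and $\Lambda=k/(\kappa\pi_{\min})$, and suppose that $N:=n/(\sigma^2d)\ge\Lambda^C$.*

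*(a) If $\sigma\ge1$, then*
$$\mathfrak R\le C\,\frac{\sigma^2d}n\Big(k+(k^{1-r}-1)\log N\Big).$$

*(b) If $\sigma>0$, $\kappa\le1/k$ and $\pi_{\min}\le c_0/k$, then $\mathfrak R\ge c\sigma^2dk/n$. If in addition $k^{1-r}\ge C$, then*
$$\mathfrak R\ge c\,\frac{\sigma^2d}n\Big(k+k^{1-r}\log N\Big).$$
*Both lower bounds hold even with a warm start of radius $N^{-1/25}$.*

The proof is given in Appendix A.1. We make three remarks.

1. The bounds match up to constants that do not depend on $k,d,n$ or $r$. The logarithm in the rate of Kanj and Lee cannot be removed, and its correct coefficient is $k^{1-r}$ in place of $k$.
2. The rate is $\sigma^2dk/n$, with no logarithm, if $r=1$ or if $N\le\exp(k^r)$.
3. The estimator in (a) is least squares over a net. It needs no initialization but is not efficient. For $\sigma<1$, adding noise gives (a) with $\sigma$ replaced by 1.

The construction also rules out exact recovery from noiseless data, as shown in Appendix A.3.

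**Corollary 4.2.** *Let $\sigma=0$, $k^{1-r}\ge C$ and $d\ge14$. For any $n$ and any $\rho>0$, no estimator with a warm start of radius $\rho$ returns $f^\star$ with probability at least $2/3$ for every $f^\star\in\mathcal F_{k,r}$.*

Theorem 4.4 and Corollary 4.5 of Kanj and Lee (2026) imply such recovery. They therefore fail for each fixed $r\in(1/2,1)$ once $k$ is large. One unjustified step is the bound on $\mathcal T_3^j$ in their Appendix A.1, which bounds the squared norm of a sum of $k$ vectors by the sum of their squared norms.

## 5 Limits of Initialization

By Theorem 4.1, $\tilde{\mathcal O}(kd/\epsilon^2)$ samples suffice for $\|\hat f-f^\star\|\le\epsilon$ when $\sigma=1$ and $\epsilon$ is small. This section shows that efficient algorithms need far more, even when they start very close to the truth.

A statistical query (SQ) algorithm adaptively submits functions $\psi(x,y)\in[-1,1]$ with tolerances $\tau$. Each time, it receives an arbitrary number within $\tau$ of $\mathbb E\psi$. Tolerance $\tau$ is the accuracy provided by about $\tau^{-2}$ samples.

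**Theorem 5.1.** *Let $k^{1-r}\ge C$. There is $\epsilon_0(k)>0$ such that the following holds for all $\epsilon\le\epsilon_0(k)$, $d\ge1/\epsilon$ and $\sigma>0$. Suppose that an SQ algorithm with a warm start of radius $\epsilon^{1/13}$ achieves $\|\hat f-f^\star\|\le\epsilon$ with probability at least $2/3$ for every $f^\star\in\mathcal F_{k,r}$. Then it makes more than $e^{\sqrt d}$ queries, or it uses a tolerance smaller than $\epsilon^{ck^{1-r}}$.*

In particular, for fixed $r<1$ no SQ algorithm has complexity $F(k)\,\mathrm{poly}(d,1/\epsilon)$, whatever the function $F$. For small $\epsilon$, the warm start lies inside any basin whose radius depends only on $k,\kappa$ and $\pi_{\min}$. When $k$ may grow, hardness extends to all polynomial-time algorithms.

**Theorem 5.2.** *Fix $r<1$, $A>0$ and $\sigma=1$. Suppose that an algorithm with a warm start of radius $(dk)^{-A}$ runs in time $\mathrm{poly}(d,k,1/\epsilon)$. Suppose that for every $f^\star\in\mathcal F_{k,r}$ it returns, with probability at least $2/3$, an efficiently computable $\hat f$ with $\|\hat f-f^\star\|\le\epsilon$. Then a polynomial-time quantum algorithm approximates the worst-case lattice problem GapSVP within polynomial factors.*

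The proofs are in Appendices A.5 and A.6. Both place $m$ identical bumps along a hidden direction.

**Lemma 5.3.** *Let $k\ge C$ and $0<\delta\le k^{-11}$. Let $\mu_1,\dots,\mu_m\in[-\sqrt m,\sqrt m]$ have pairwise distances at least $1/(2\sqrt m)$. Define $T(\zeta)=\zeta-\mu_i$ if $|\zeta-\mu_i|\le\delta$ for some $i$, and $T(\zeta)=1$ otherwise. With $\eta=\delta^2$, for every unit vector $\omega$ the function*
$$f_\omega(x)=f_0(x)-B_0\big(\delta\,T(\langle\omega,w\rangle)\big)\tag{3}$$
*belongs to $\mathcal F_{k,r}$, with an admissible parameter vector within $k^3\delta$ of $\theta^0$.*

The label thus reveals at most the offset of $\langle\omega,w\rangle$ from a node. The next lemma chooses nodes for which this offset says almost nothing about low-degree polynomials of $\langle\omega,w\rangle$.

**Lemma 5.4.** *For $m\ge C$ there are nodes as in Lemma 5.3 such that $S(a)=\sum_{i=1}^m\phi(\mu_i+a)$ satisfies $S^{(j)}(0)=0$ for all $1\le j\le M:=\lfloor m/25\rfloor$.*

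These two lemmas are proved in Appendix A.7.

## 6 Conclusion

For well-conditioned DoMA regression, $k^{1-r}$ is the coefficient of the logarithm in the minimax risk. Up to a constant, it is also a lower bound on the exponent of $1/\epsilon$ for SQ algorithms with a warm start. Under the lattice assumption, a polynomial-time local guarantee cannot hold for any fixed $r<1$.

Some questions remain. Our upper bound is proved only for Gaussian covariates. In the window $1<k^{1-r}<C$ our two risk bounds can differ by a logarithm. We also do not know whether an algorithm matches the exponent in Theorem 5.1.

## A Technical Appendices

### A.1 Proof of Theorem 4.1

**Upper bound.** The main step is a local entropy bound, proved in Appendix A.2.

**Lemma A.1.** *Let $d\ge k$ and $\epsilon\le\Lambda^{-C}$, and let $\mathcal N\subset\mathcal F$ be $\epsilon$-separated. Then $\log|\mathcal N|\le Ckd\log(1/\epsilon)$. Moreover, for all $f^\star\in\mathcal F$ and $R\ge\epsilon$,*
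$$\log\big|\{f\in\mathcal N:\|f-f^\star\|\le R\}\big|\le Ckd\log(2R/\epsilon)+C(k^{1-r}-1)\,d\log(1/\epsilon).$$

Let $K=d(k+(k^{1-r}-1)\log N)$ and $\epsilon^2=C_0\sigma^2K/n$, for a large absolute constant $C_0$. The assumption on $N$ gives $1/N\le\epsilon\le\Lambda^{-C}$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\mathcal F$, and let $\hat f$ minimize the empirical squared loss over $\mathcal N$. Equivalently, $\hat f$ minimizes
$$Z(f)=\frac1n\sum_{i=1}^n\big(F(x_i)^2-2z_iF(x_i)\big),\qquad F=f-f^\star .$$
Each such $F$ is 16-Lipschitz. For any 16-Lipschitz $F$ with $\|F\|\le1$, the Gaussian Poincaré inequality applied to $F^2$ gives
$$\mathbb EF^4\le\|F\|^4+1024\|F\|^2\le1025\|F\|^2.\tag{4}$$

Choose $\tilde f\in\mathcal N$ within $\epsilon$ of $f^\star$. By (4), $\mathbb EZ(\tilde f)^2\le\epsilon^4+C\sigma^2\epsilon^2/n\le C\epsilon^4$. Hence
$$\mathbb P\big(Z(\tilde f)>R^2/8\big)\le C\epsilon^4/R^4.\tag{5}$$

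Next let $R\le1$ and $\|F\|\ge R$. Put $\bar F=RF/\|F\|$ and $\lambda=1/(1025\sigma^2)$. Integrating over the noise and applying (4) to $\bar F$ gives
$$\mathbb Ee^{-\lambda(F^2-2zF)}\le\mathbb Ee^{-\lambda\bar F^2/2}\le1-\frac{\lambda R^2}2+\frac{1025\lambda^2R^2}8\le e^{-\lambda R^2/4}.$$
Therefore
$$\mathbb P\big(Z(f)\le R^2/8\big)\le e^{-n\lambda R^2/8}.\tag{6}$$

Since $Z(\hat f)\le Z(\tilde f)$, we can combine (5), (6) and Lemma A.1. For $R=2^j\epsilon\le1$ with $j\ge0$,
$$\mathbb P\big(R\le\|\hat f-f^\star\|<2R\big)\le C16^{-j}+e^{CK(j+2)-cC_04^jK}\le C16^{-j}.$$
Taking $R=1$ and a union bound over all of $\mathcal N$ gives $\mathbb P(\|\hat f-f^\star\|\ge1)\le C\epsilon^4$. The squared loss never exceeds $Ck$, and $k\epsilon^2\le1$. Summing over $j$ yields $\mathbb E\|\hat f-f^\star\|^2\le C\epsilon^2$, which is (a).

**Lower bounds.** The Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is $dN\|f-f'\|^2/2$. Fano's inequality therefore gives the following. Suppose that $J\ge3$ functions in the class are pairwise $\Delta$-separated, and that each satisfies $dN\|f-\bar f\|^2\le\frac14\log J$ for one fixed $\bar f$. Then the risk over these functions is at least $c\Delta^2$. Each family below has a common warm start, which carries no information.

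*The logarithmic term.* Let $m=\lfloor k/(25q)\rfloor\ge k^{1-r}/100$. Define $\delta$ by $\delta^{23}=c_1m\log N/N$, with $c_1$ a small absolute constant. Then $\delta\le N^{-1/24}$.

Write $w=(w_0,w_1,\dots,w_m,w')$, where $w'$ has dimension $d'\ge d/2$. For $\omega=(\omega_1,\dots,\omega_m)$ with $\omega_i\in\mathbb R^{d'}$ and $\|\omega_i\|\le\sqrt\delta$, use (2) with
$$\eta=\delta^2,\qquad a_i=\delta w_i,\qquad b_i=\delta\,(w_0+\langle\omega_i,w'\rangle).$$
By Lemma 3.1, the resulting function $f_0-B_\omega$ lies in $\mathcal F_{k,r}\subset\mathcal F$. Its parameters are within $6\sqrt k\delta\le N^{-1/25}$ of $\theta^0$.

The maximizer $i$ of $W_i$ does not depend on $w_0$. Given the other coordinates, $|b_i|<\eta$ has probability at most $\delta$. Lemma 3.2(1) thus gives
$$\|B_\omega\|^2\le C\eta^2\cdot\eta^9\cdot\delta=C\delta^{23}.\tag{7}$$

By a volume argument, the ball of radius $\sqrt\delta$ contains a $20\delta$-separated set of size $L\ge(20\sqrt\delta)^{-d'}\ge16$. Use this set as an alphabet. Greedy selection gives $J\ge L^m/(2^mL^{m/2})\ge L^{m/4}$ words $\omega$, any two of which differ in at least $m/2$ positions. Hence $\log J\ge cmd\log N$, with $c$ independent of $c_1$.

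Fix two words $\omega,\tilde\omega$ and let $I=\arg\max_{i\in[m]}w_i$. If $I$ is not dominant for $\omega$, then some pair $i\ne j$ satisfies
$$|w_i-w_j|<|\langle\omega_i-\omega_j,w'\rangle|+3\delta .$$
This has probability at most $5m^2\sqrt\delta$, and the same holds for $\tilde\omega$. Since $I$ is uniform and independent of $w'$,
$$\mathbb P\big(|\langle\omega_I-\tilde\omega_I,w'\rangle|\ge2\delta\big)\ge0.45,\qquad \mathbb P\big(|\langle\omega_I,w'\rangle|>1\big)\le\delta .$$
So there is an event of probability at least $1/4$, determined by $(w_1,\dots,w_m,w')$, on which $I$ is dominant for both words, $|b_I-\tilde b_I|\ge2\eta$, and $|\langle\omega_I,w'\rangle|\le1$.

On this event, $|b_I|\le\eta/8$ with probability at least $c\delta$ over $w_0$, and then $|\tilde b_I|\ge\eta$. If $Q$ also holds, Lemma 3.2 gives $B_\omega\ge\eta/4$ and $B_{\tilde\omega}=0$. Therefore $\|B_\omega-B_{\tilde\omega}\|^2\ge c\delta^{23}$. By (7), Fano's condition holds with $\bar f=f_0$ when $c_1$ is small. We conclude that $\mathfrak R\ge ck^{1-r}\log N/N$.

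*The term $k/N$.* Now split $x=(u,v',w)\in\mathbb R^k\times\mathbb R^2\times\mathbb R^{d'}$, where $d'\ge d/2$. Let $\Delta^2=c_1k/N$. For $\Omega\in\{\pm\Delta/\sqrt{d'}\}^{d'\times k}$, let $g_\Omega(u,w)$ be the maximum of the linear forms given by the columns of
$$\begin{bmatrix}(I_k-\Omega^{\mathsf T}\Omega)^{1/2}\\ \Omega\end{bmatrix}.$$
These columns are orthonormal, so each cell has probability exactly $1/k$. The cells are independent of $v'$. Hence $g_\Omega-P_k(v')\in\mathcal F$ for every $r\le1$.

The upper block is within $k\Delta^2$ of $I_k$. Thus all these parameter vectors are within $2\sqrt k\Delta\le N^{-1/25}$ of the one with $\Omega=0$. Let $I=\arg\max_ju_j$, and let $\Omega_I$ be the corresponding column of $\Omega$. Lemma A.2 below gives
$$\big\|g_\Omega-\max_ju_j-\langle\Omega_I,w\rangle\big\|\le4k(2\Delta)^{9/8}+k^{3/2}\Delta^2\le\Delta/4 .$$

By the Varshamov–Gilbert bound, there are at least $e^{kd'/8}$ matrices $\Omega$ that pairwise differ in a quarter or more of their entries. The functions $\langle\Omega_I,w\rangle$ then have norm $\Delta$ and pairwise distances at least $\Delta$. So the $g_\Omega$ are $\Delta/2$-separated and lie within $2\Delta$ of $\max_ju_j$. For small $c_1$, Fano's inequality gives $\mathfrak R\ge ck/N$. Taking the larger of the two lower bounds proves (b). ∎

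### A.2 Supporting Lemmas for the Proof of Theorem 4.1

The first lemma linearizes a max-affine function in its parameters.

**Lemma A.2.** *Let $g=\max_j\langle\beta_j,\xi\rangle$ have at most $k$ pieces with $\kappa$-separated slopes, where $\kappa\le1$, and let $I(x)$ be its maximizing index. Let $g'=\max_j\langle\beta'_j,\xi\rangle$, where $\|\beta'_j-\beta_j\|\le\Delta\le1$. Then $\|g'-g\|\le\sqrt k\Delta$. Outside an event of probability at most $5k^2\sqrt\Delta/\kappa$, the index $I$ is also the unique maximizer for $g'$. Moreover,*
$$\|g'-g-\langle\beta'_I-\beta_I,\xi\rangle\|\le4k\kappa^{-1}\Delta^{9/8}.$$

*Proof.* Let $D=\max_j|\langle\beta'_j-\beta_j,\xi\rangle|$. Then $|g'-g|\le D$, $\mathbb ED^2\le k\Delta^2$ and $\mathbb ED^4\le3k\Delta^4$. Let $E$ be the event that $|\langle\beta_j-\beta_{j'},\xi\rangle|\le2D$ for some $j\ne j'$. Outside $E$ the maximizer is unchanged. Splitting according to whether $2D\le\sqrt\Delta$ gives
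$$\mathbb P(E)\le k^2\sqrt\Delta/\kappa+4k\Delta\le5k^2\sqrt\Delta/\kappa .$$
The remainder is bounded by $2D\mathbf 1_E$, whose norm is at most $2(\mathbb ED^4)^{1/4}\mathbb P(E)^{1/4}$. ∎

The second lemma recovers an affine function from its values on a set of positive probability.

**Lemma A.3.** *For every $\gamma\in\mathbb R^{d+1}$ and every event $E$, we have $\mathbb E[\langle\gamma,\xi\rangle^2\mathbf 1_E]\ge\mathbb P(E)^3\|\gamma\|^2/32$.*

*Proof.* Let $\|\gamma\|=1$, so that $\langle\gamma,\xi\rangle\sim\mathrm{Normal}(\mu,1-\mu^2)$ for some $\mu$. Its density on $[-1/2,1/2]$ is at most 1. This is immediate if the standard deviation is at least $0.4$. Otherwise $|\mu|>0.9$, and any normal density at distance $a$ from its mean is at most $1/(4a)$. Hence $|\langle\gamma,\xi\rangle|>\mathbb P(E)/4$ on at least half of $E$. ∎

*Proof of Lemma A.1.* By Lemma A.2, rounding each parameter vector to accuracy $\epsilon/(5\sqrt k)$ moves a function by less than $\epsilon/2$. Thus $|\mathcal N|\le k^2(C\sqrt k/\epsilon)^{2k(d+1)}$, which is the first claim. It implies the second when $R>\epsilon^{9/10}$. Assume from now on that $R\le\epsilon^{9/10}$.

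*Step 1: the overlap graph has few components.* Fix admissible representations of $f^\star$ and of each $f\in\mathcal N$. Form a bipartite graph on the pieces of $f$ by joining $\beta_j$ to $\alpha_l$ when $\mathbb P(\mathcal B_j\cap\mathcal A_l)\ge\pi_{\min}/(4k)$. The non-edges at a vertex carry at most a quarter of the mass of its cell, so no vertex is isolated.

By symmetry, suppose that $k_1\ge k_2$. By condition 3, each $\beta_j$ has at least $\frac34k_1^r$ neighbors. The number $p$ of components therefore satisfies $p\le\frac43k_2k_1^{-r}\le\frac43k^{1-r}$. If $p\ge2$, then $k^{1-r}\ge3/2$. In all cases,
$$p-1\le2(k^{1-r}-1).\tag{8}$$

*Step 2: each edge is determined by $f^\star$.* Let $\|f-f^\star\|\le R$ and let $(j,l)$ be an edge. One of the at most $k^2$ regions $\mathcal B^\star_{j'}\cap\mathcal A^\star_{l'}$ meets $\mathcal B_j\cap\mathcal A_l$ in probability at least $\pi_{\min}/(4k^3)$. On that intersection $f-f^\star$ is affine, so Lemma A.3 gives
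$$\|(\beta_j-\alpha_l)-(\beta^\star_{j'}-\alpha^\star_{l'})\|\le\Lambda^CR.\tag{9}$$
Label the edge with $(j',l')$.

*Step 3: there are few types.* Subtract $\beta_1$ from all parameters of $f$. This changes neither $f$ nor its cells, and leaves all norms at most 8. Choose a rooted spanning tree in each component, with $\beta_1=0$ as one of the roots.

The *type* of $f$ records $(k_1,k_2)$, this rooted forest, its edge labels, and, for each other root, a nearest point in a fixed $\epsilon$-net of the ball of radius 8. By (8), the logarithm of the number of types is at most
$$Ck\log k+C(k^{1-r}-1)\,d\log(1/\epsilon).$$
Summing (9) along paths from the roots shows that corresponding parameter vectors of two functions of the same type differ by at most $\Lambda^CR$.

*Step 4: each type is nearly linear.* Fix $\bar f$ of a given type, and apply Lemma A.2 to both of its maxima. For every $f$ of this type, $f-\bar f$ lies within $\Lambda^CR^{9/8}$ of a linear space that depends only on $\bar f$ and has dimension at most $2k(d+1)$. The error is at most $\Lambda^C\epsilon^{81/80}\le\epsilon/4$.

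The approximating points are $\epsilon/2$-separated and have norm at most $3R$. There are at most $(1+12R/\epsilon)^{2k(d+1)}$ of them. Multiplying by the number of types and using $\log k\le d$ completes the proof. ∎

### A.3 Proof of Corollary 4.2

In (2), take $m=2$, $a_i=b_i=0$, and either $\eta=0$ or a small $\eta>0$. By Lemma 3.1, both functions are in $\mathcal F_{k,r}$, and $\theta^0$ is a warm start of radius $\rho$ for both. By Lemma 3.2, they differ on a set of positive probability at most $C\eta^9$. (Here $V-U=\Psi(0)$, so the difference is $B_0(0)$ by (10) below.)

For small $\eta$, the two datasets coincide with probability at least $0.9$. The two success probabilities of any estimator then sum to at most $1.1$. ∎

### A.4 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The inputs move each parameter vector by at most $2\rho$, and only in the $w$ and intercept coordinates. This gives the distance to $\theta^0$. The vectors in $\theta^0$ have norm at most $\sqrt{10}$, so the norm bound holds.

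A piece of $g$ or $h$ is specified by an index $i\in[m]$, an index $p\in[q]$, and its integer vector of $(s,t)$-coefficients. Pieces with different $(s,t)$-coefficients have slopes at distance at least 1. Otherwise they differ in $i$ or $p$, and their slopes are at distance at least $2\sin(\pi/k)\ge1/k$. This is condition 1.

For condition 2, first consider $\theta^0$, where
$$g=P_m(u)+\max\{0,\Psi(0)+s,\Psi(0)+2s\}+P_q(v).$$
The event that $\|u\|\le1$, $u$ selects $i$, and $v$ selects $p$ has probability $c/(mq)$. Given this event, each piece of the middle term is the unique maximizer with probability at least $c$:

- The piece $0$ is selected if $\|t\|_\infty\le1$ and $s<-2$.
- A piece containing $\pm t_j$ is selected if $\pm t_j>4$, the other entries of $t$ lie in $[-1,1]$, and $s$ lies in $(-1,0)$ or $(0,1)$ according to whether its $s$-coefficient is 1 or 2.

The same argument applies to $h$. So every cell of $\theta^0$ has probability at least $2c_0/k$ for an absolute $c_0$. By Lemma A.2, the inputs change these probabilities by at most $5k^3\sqrt{2\rho}\le8k^{-3/2}\le c_0/k$.

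Finally, a cell of $g$ is the intersection of an event in $(s,u,t,w)$ with an event in $v$ of probability $1/q$. A cell of $h$ has the same form with $v'$ in place of $v$. By independence, their intersection carries at most a fraction $1/q\le k^{-r}$ of either cell. This is condition 3. ∎

*Proof of Lemma 3.2.* For all real $a$ and $s$,
$$\max\{a,s,2s\}-\max\{a,s\}=s_+-\min\{s,a-s\}_+ .$$
Both sides vanish for $s\le0$. For $s>0$ one checks the cases $a\le s$, $s<a<2s$ and $a\ge2s$. Taking $a=U+\eta-V$ gives $g-h=f_0-B$, with
$$B=\min\{s,\ \eta-s-(V-U)\}_+ .\tag{10}$$
The function $\Psi$ is 1-Lipschitz in $b$ and satisfies
$$\|(u,b)\|_\infty\le\Psi(b)\le\|(u,b)\|_\infty+\|t\|_\infty,\qquad\|t\|_\infty\le2\Psi(b).$$
These facts give part 3. If $i$ maximizes $W_i$, then $V-U\ge\Psi(b_i)\ge0$, which gives $B\le\eta$ and part 1.

For part 2, both sides vanish when $\|u\|_\infty\ge\eta$. Otherwise $|\langle e_{i,m}-e_{j,m},u\rangle|\le3\eta$, so dominance gives $W_i\ge W_j+|b_i-b_j|$ for all $j$. The index $i$ then attains both $U$ and $V$, and $V-U=\Psi(b_i)$. ∎

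### A.5 Proof of Theorem 5.1

Let $m=\lfloor k/(25q)\rfloor$ and $\delta=\epsilon^{1/12}$, and take the nodes of Lemma 5.4. Draw $\omega$ uniformly from the unit sphere in dimension $d'=d-13$. For small $\epsilon$, the vector $\theta^0$ is a warm start of radius $k^3\delta\le\epsilon^{1/13}$ for every $f_\omega$ in (3). Since $M\ge ck^{1-r}$, it suffices to rule out $e^{\sqrt d}$ queries of tolerance $\tau=\delta^M$.

*Step 1: Hermite coefficients.* Let $\zeta=\langle\omega,w\rangle$ and $T=T(\zeta)$. Let $H_j=(-1)^j\phi^{(j)}/(\sqrt{j!}\,\phi)$ be the orthonormal Hermite polynomials. For $|a|\le\delta$ and $1\le j\le M$, Lemma 5.4 and Taylor's theorem give
$$\big|\mathbb E[H_j(\zeta)\mid T=a]\big|=\frac{|S^{(j)}(a)|}{\sqrt{j!}\,S(a)}\le C_k\delta^{M+1-j}.\tag{11}$$
The same bound holds on $\{T=1\}$, because $\mathbb EH_j(\zeta)=0$ and $\mathbb P(T=1)\ge1/2$.

*Step 2: correlations.* Let $D_\omega$ be the law of $(x,y)$, and let $o=(s,u,t,v,v',y)$. The law of $o$ does not depend on $\omega$. Let $D_0$ be the product of this law with the standard Gaussian law of $w$.

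The likelihood ratio $L_\omega=dD_\omega/dD_0$ is a fixed function of $(o,\zeta)$. It lies in $L^2(D_0)$, since $0\le B\le\eta$ and convexity give $\chi^2(D_\omega\|D_0)\le e^{\eta^2/\sigma^2}$. Hence
$$L_\omega=1+\sum_{j\ge1}\ell_j(o)H_j(\zeta),\qquad\ell_j(o)=\mathbb E_{D_\omega}[H_j(\zeta)\mid o].$$
We have $\mathbb E\ell_j^2\le1$ for all $j$. By (3), $o$ and $\zeta$ are independent given $T$. So (11) gives $\mathbb E\ell_j^2\le C_k\delta^{2(M+1-j)}$ for $j\le M$.

With $\varrho=\langle\omega,\omega'\rangle$, we obtain
$$\chi(\varrho):=\mathbb E_{D_0}[(L_\omega-1)(L_{\omega'}-1)]=\sum_{j\ge1}\varrho^j\,\mathbb E\ell_j^2 .$$
If $|\varrho|\le\delta^2$, then $|\chi(\varrho)|\le C_k\delta^{2M+2}\le\tau^2/2$. For all $|\varrho|<1$, we have $|\chi(\varrho)|\le2/(1-\varrho^2)$.

For uniform $\omega'$, the density of $\varrho$ is at most $\sqrt{d'}(1-\varrho^2)^{(d'-3)/2}$. Since $\delta^4\ge d^{-1/3}$,
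$$\mathbb E\big[|\chi(\varrho)|\mathbf 1_{\{|\varrho|>\delta^2\}}\big]\le4\sqrt{d'}\,e^{-(d'-5)\delta^4/2}\le e^{-d^{2/3}/3}.\tag{12}$$

*Step 3: one query.* Fix $\psi$, and suppose that $\mathcal S=\{\omega:\mathbb E_{D_\omega}\psi-\mathbb E_{D_0}\psi>\tau\}$ has measure $p>0$. Average over $\mathcal S$, and apply Cauchy–Schwarz and (12):
$$\tau^2\le\mathbb E\big[\chi(\langle\omega,\omega'\rangle)\mid\omega,\omega'\in\mathcal S\big]\le\tau^2/2+p^{-1}e^{-d^{2/3}/3}.$$
Since $\tau^{-2}\le d^M$ and $d\ge1/\epsilon_0(k)$, it follows that $p\le e^{-d^{2/3}/4}$. The same holds for $-\psi$.

*Step 4: the targets are separated.* Let $|\langle\omega,\omega'\rangle|\le1/2$. Given $\zeta$, the variable $\zeta'=\langle\omega',w\rangle$ has variance at least $3/4$. So with probability at least $c_k\delta$ we have both $|\zeta-\mu_1|\le\delta/8$ and $T(\zeta')=1$. Intersecting with $Q$ and using Lemma 3.2(3) gives
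$$\|f_\omega-f_{\omega'}\|^2\ge c_k\eta^{11}\delta=c_k\delta^{23}>4\epsilon^2 .$$
Any fixed function is therefore within $\epsilon$ of $f_\omega$ only on a set of $\omega$ of measure at most $\mathbb P(|\varrho|>1/2)\le4/d'$.

*Step 5: conclusion.* Let the oracle answer $\mathbb E_{D_0}\psi$ whenever this answer is valid. Fix the random bits of the algorithm, and consider its queries and output when all answers are of this form. These do not depend on $\omega$. By Step 3, the actual run agrees with this one except for a fraction $2e^{\sqrt d-d^{2/3}/4}$ of the directions. By Step 4, the success probability averaged over $\omega$ is at most $2e^{\sqrt d-d^{2/3}/4}+4/d'<2/3$. ∎

### A.6 Proof of Theorem 5.2

We use the hardness of continuous LWE (Bruna et al., 2021, Corollary 3.2; see also Li et al., 2024, Section 2). Let $\gamma=2\sqrt m$ and $\nu=1/\mathrm{poly}(m)$. Consider samples $(w,\ell)\in\mathbb R^m\times[-\frac12,\frac12)$ with $w$ standard Gaussian.

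- In the planted case, $\ell=\gamma\langle\omega,w\rangle+\nu Z\bmod1$, where $\omega$ is a hidden uniform unit vector and $Z$ is fresh standard normal noise.
- In the null case, $\ell$ is uniform and independent of $w$.

The cited result states that a polynomial-time test with non-negligible advantage yields a polynomial-time quantum algorithm for GapSVP within polynomial factors. We construct such a test for large $m$.

Set $k=\lceil(50m)^{1/(1-r)}\rceil$, so that $25mq\le k$. Set $d=4k$, $\delta=d^{-2A-11}$ and $\epsilon=\delta^{12}$. Apply Lemma 5.3 with the nodes $i/\gamma$ for $-m/2<i\le m/2$, padding $\omega$ with zeros. Then $\theta^0$ is a warm start of radius $k^3\delta\le(dk)^{-A}$. Let $n=\mathrm{poly}(m)$ bound the sample size of the learner, and choose $\nu=\epsilon/(100n)$.

Given $(w,\ell)$, draw the remaining coordinates of $x$ and compute $Y=B_0(\delta\ell/\gamma)$. Run the learner on $n$ pairs $(x,f_0(x)-Y+z)$, with $z$ standard normal. Let $\hat B$ be $f_0-\hat f$ clipped to $[0,\eta]$.

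*Planted case.* As a function of $\ell$, $Y$ is 1-Lipschitz and vanishes for $|\ell|\ge\gamma\delta$. Its periodic extension is therefore 1-Lipschitz. By (3), the function $B=f_0-f_\omega$ satisfies $|Y-B(x)|\le\nu|Z|$ unless $|\langle\omega,w\rangle|>\sqrt m/5$. That exception has probability at most $2e^{-m/50}$.

The input of the learner is thus within total variation distance $n(\nu+2e^{-m/50})\le1/50$ of a sample from $f_\omega$. With probability at least $0.6$ we have $\|\hat B-B\|\le\epsilon$. In that case $\mathbb E(Y-\hat B(x))^2\le4\delta^{24}$ on a fresh sample.

*Null case.* Given any $x$ in $Q$, Lemma 3.2(3) shows that $Y\ge\eta/4$ with probability at least $\gamma\delta/4$, and that $Y=0$ with probability at least $1/2$. Every predictor therefore has
$$\mathbb E(Y-\hat B(x))^2\ge\mathbb E\,\mathrm{Var}(Y\mid x)\ge c\eta^{11}\delta=c\delta^{23}.$$

By Hoeffding's inequality, $\delta^{-50}=\mathrm{poly}(m)$ fresh samples estimate this error to within $\delta^{24}$ with probability $1-o(1)$. Comparing the estimate with $6\delta^{24}$ gives a test with advantage at least $1/2$. ∎

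### A.7 Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* With $\zeta=\langle\omega,w\rangle$, use (2) with
$$a_i=16\sqrt m\,\delta\,(\mu_i\zeta-\mu_i^2/2),\qquad b_i=\delta(\zeta-\mu_i).$$
The coefficient norms are at most $24m^{3/2}\delta\le k^2\delta\le k^{-9}$. Lemma 3.1 gives membership in the class and the distance to $\theta^0$.

If $\zeta$ is farther than $\delta$ from every node, then $|b_i|>\eta$ for all $i$, and $B=0=B_0(\delta)$. Suppose instead that $|\zeta-\mu_i|\le\delta$. For $j\ne i$, put $\Gamma=|\mu_i-\mu_j|\ge1/(2\sqrt m)\ge4\delta$. Then
$$a_i-a_j\ge8\sqrt m\,\delta(\Gamma^2-2\delta\Gamma)\ge2\delta\Gamma\ge|b_i-b_j|+3\eta .$$
So $i$ is dominant, and Lemma 3.2(2) gives (3). ∎

*Proof of Lemma 5.4.* Let $\mathcal E=\mathrm{span}\{\phi',\dots,\phi^{(M)}\}$, with inner product $\langle F_1,F_2\rangle=\int F_1'F_2'\,dx$. We need nodes with $\sum_iF(\mu_i)=0$ for all $F\in\mathcal E$. We start from a grid, on which this nearly holds, and correct it.

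Let $F$ lie in the unit ball of $\mathcal E$ and put $G=F'$. Then $G$ is a combination of the $L^2(\mathbb R)$-orthonormal Hermite functions $\psi_0,\dots,\psi_{M+1}$, with a coefficient vector of norm at most 1. The same holds for its unitary Fourier transform $\hat G$. Mehler's formula gives
$$\sum_{j\ge0}3^{-j}\psi_j(x)^2=(8\pi/9)^{-1/2}e^{-x^2/2}.$$
With $K=2^{M+1}$, Cauchy–Schwarz yields
$$|G(x)|,\ |\hat G(x)|\le Ke^{-x^2/4}.\tag{13}$$
This has three consequences:

- By Fourier inversion, $|G'|\le2K$.
- By integration and the identity $|\hat F(x)|=|\hat G(x)/x|$, both $F$ and $\hat F$ obey the bound in (13) for $|x|\ge2$.
- By convolution, $|\widehat{G^2}(x)|\le K^2e^{-x^2/8}$.

Also $\hat F(0)=0$. Finally, $K^2e^{-m/16}\to0$ as $m\to\infty$, because $(\log4)/25<1/16$.

Let $x_i=i/\sqrt m$ and $\mathcal I=\{i\in\mathbb Z:-m/2<i\le m/2\}$. Poisson summation reads
$$\sum_{i\in\mathbb Z}F(x_i)=\sqrt{2\pi m}\sum_{j\in\mathbb Z}\hat F(2\pi\sqrt m\,j).$$
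Apply it to $F$ and to $G^2$, and discard the terms $i\notin\mathcal I$, for which $|x_i|\ge\sqrt m/2$. For $F$ on the unit sphere of $\mathcal E$ and large $m$, this gives
$$\Big|\sum_{i\in\mathcal I}F(x_i)\Big|\le CKe^{-m/16},\qquad\sum_{i\in\mathcal I}G(x_i)^2\ge\sqrt m-CK^2e^{-m/8}\ge1 .$$

Define $\mu_i(F)=x_i+G(x_i)/(4K)$. Since $|F''|\le2K$, Taylor's theorem gives $F(\mu_i(F))\ge F(x_i)+G(x_i)^2/(8K)$. On the unit sphere we therefore have
$$\sum_{i\in\mathcal I}F(\mu_i(F))\ge\frac1{8K}-CKe^{-m/16}>0 .$$

Let $\Phi(F)\in\mathcal E$ represent the linear functional $F_1\mapsto\sum_{i\in\mathcal I}F_1(\mu_i(F))$. The map $\Phi$ is continuous, and $\langle\Phi(F),F\rangle>0$ on the unit sphere. It must vanish somewhere in the unit ball. Otherwise Brouwer's theorem would give a fixed point of $F\mapsto-\Phi(F)/\langle\Phi(F),\Phi(F)\rangle^{1/2}$, which would lie on the sphere and satisfy $\langle\Phi(F),F\rangle<0$.

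At a zero $F$ of $\Phi$, the $m$ points $\mu_i(F)$ satisfy $\sum_i\phi^{(j)}(\mu_i)=0$ for $1\le j\le M$. The map $x\mapsto x+G(x)/(4K)$ has derivative at least $1/2$ and moves points by at most $1/4$. The nodes are thus $1/(2\sqrt m)$-separated and lie in $[-\sqrt m,\sqrt m]$. ∎
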